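# A Short Proof of Strong Duality for the Drift Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Brownian motion reflected in a bounded interval, whose drift can be switched among finitely many rates at strictly positive fixed costs. Ormeci Matoglu, Vande Vate and Wang proved that the optimal long-run average cost equals the supremum of the lower bounds certified by a system of differential inequalities, and that non-overlapping control band policies come arbitrarily close to this cost. We give a short proof of both statements that needs no random walk approximation and no linear program. For a given target cost, we mix functions obtained from a first-order linear differential equation. One application of Brouwer's theorem selects a mixture that yields either a band policy meeting the target or a lower bound close to it. As in the original theorem, the changeover costs need not satisfy a triangle inequality.

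*Keywords and phrases:* Drift control, optimal switching, strong duality, control band policy.

## 1. Introduction

A manufacturer who builds to order can respond to a changing backlog by moving among a few levels of capacity, paying a fixed charge for each move. Capacity, delay, idleness and rejected orders all carry costs as well. Ormeci Matoglu and Vande Vate (2011) model the backlog as a reflected Brownian motion with controlled drift. They show that a number $\gamma$ is a lower bound on the average cost whenever some function $f$ satisfies, together with $\gamma$, a list of *lower bound conditions*. The main theorem of Ormeci Matoglu, Vande Vate and Wang (2015) says that these bounds leave no gap.

Their proof approximates the diffusion by a controlled random walk and formulates the resulting problem as a linear program. It reads a policy from a basic primal solution and extends a dual solution to a function on the whole interval. It then perturbs the changeover costs and controls the error through a bound on the frequency of changeovers. The structure of the basic solutions, the lemma behind the extension, and the estimates on the derivative of the extension come from the 2011 paper.

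In this paper we fix the target $\gamma$ first, and this makes all of those steps unnecessary. Suppose $\gamma$ is below the cost of every policy that never changes the drift. Then each drift rate has, for each interior point $s$, a relative value function with a single convex kink at $s$. Any mixture of these functions satisfies every lower bound condition except the one comparing different rates, and all mixtures share one Lipschitz constant. Brouwer's theorem provides a mixture for which either a changeover pays for itself at every kink, or no changeover is strictly profitable at any point of a fine grid. In the first case, changing the drift at the kinks costs at most $\gamma$. In the second, a small adjustment of the mixture satisfies all the lower bound conditions. Giving the rates disjoint grids rules out simultaneous changeovers, so no triangle inequality is needed.

The 2015 proof is the only one we know of the theorem in this generality. Ormeci Matoglu, Vande Vate and Yu (2019) solve a related problem with two rates. Vande Vate (2021) obtains a structured optimal policy under further assumptions on the processing and changeover costs. Average cost switching has also been studied through quasi-variational inequalities; see Menaldi, Perthame and Robin (1990), Bayraktar, Cosso and Pham (2017), and the recent work of Menaldi and Robin (2025) on reflected diffusions. To reach the present results by that route, one must solve a nonlinear system, establish the regularity of its solution, and turn its switching regions into bands. For other cost criteria, Fleming and Vermes (1989) and Christensen (2014) characterize the value as an extremum over sub- or supersolutions.

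Several of our ingredients are borrowed. From the 2011 and 2015 papers we keep the Itô argument for the lower bound, the restriction of changeovers to a finite set, and the use of kinked functions whose behavior between grid points is controlled by a Lipschitz bound. Mixing one-kink functions, with the weights carried by the set where one acts, is an average cost analogue of the representation of excessive functions that Salminen (1985) uses for optimal stopping. The fixed point step resembles Nash's (1951) construction of mixed equilibria, and it uses the standard projection proof of the existence theorem of Hartman and Stampacchia (1966). The final adjustment, averaging with a function that satisfies the changeover inequalities strictly, is a familiar device for switching systems (e.g., Ishii and Koike, 1991). Our contribution is to combine these ideas into the alternative of Lemma 5.1 and to apply it on disjoint grids. Unlike the linear programming approach, the argument does not supply an algorithm.

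In §2 we set out the model and prove the lower bound. In §3 we state the results. In §4 we construct the one-kink functions, and in §5 we prove the alternative and deduce strong duality. Beyond the basic theory of reflected Brownian motion, we use only the Itô–Tanaka formula and Brouwer's theorem.

## 2. The Brownian drift control problem

Fix $\Theta>0$, an initial level $X(0)\in[0,\Theta]$ and a nonempty finite set $\Lambda\subset\mathbb R$ of drift rates, which may contain $0$. Rate $u$ has variance $\sigma^2(u)>0$. Let $B$ be a standard Brownian motion relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions.

A *non-anticipating policy* $\Phi=\{(T_i,u_i):i\ge0\}$ consists of stopping times $0=T_0<T_1<\cdots$ tending to infinity and $\mathcal F_{T_i}$-measurable rates $u_i\in\Lambda$. The times may be infinite from some index on. We write $\mathcal P$ for the set of these policies. The drift is $\mu(t)=u_i$ on $[T_i,T_{i+1})$, and the controlled process is

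$$
X(T)=X(0)+\int_0^T\mu(t)\,dt+\int_0^T\sigma(\mu(t))\,dB(t)+A(T)-R(T). \tag{2.1}
$$

The processes $A$ and $R$ keep $X$ in $[0,\Theta]$. They are continuous, nondecreasing and start at $0$, with $A$ increasing only when $X=0$ and $R$ only when $X=\Theta$ (Harrison, 1985, §2.4).

The capacity costs $c(u)$, the delay cost $h$ and the boundary costs $U$ and $M$ are real numbers. The changeover costs satisfy $K(u,u)=0$ and $K(u,v)>0$ for $u\ne v$. With $N(T)=\max\{i:T_i\le T\}$, the cost up to time $T$ is

$$
J(T)=\int_0^T\big(c(\mu(t))+hX(t)\big)\,dt+UA(T)+MR(T)+\sum_{i=1}^{N(T)}K(u_{i-1},u_i),
$$

and the average cost is $\mathrm{AC}(\Phi)=\limsup_{T\to\infty}\mathbb E[J(T)]/T$. Prescribing the initial rate would add at most one changeover and would not affect average costs.

A *control band* $(u,s,S)$ is an instruction to keep rate $u$ while $X$ remains in $(s,S)$. An endpoint outside $[0,\Theta]$ is never reached. A *control band policy* uses a family of bands whose intervals cover $[0,\Theta]$, with a rule for choosing the next band when the current one is left. It is *deterministic* if the next band depends only on the current band and the endpoint reached. It is *non-overlapping* if distinct bands with the same rate have disjoint intervals.

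Let $\mathcal B\subset\mathcal P$ be the class of deterministic non-overlapping control band policies with finitely many bands. This class contains the *constant policies*, which use a single band $(u,-1,\Theta+1)$.

**Smoothness conditions.** A function $f:[0,\Theta]\times\Lambda\to\mathbb R$ satisfies the smoothness conditions if each $f(\cdot,u)$ is a difference of convex functions, differentiable off a finite set, with bounded first and second derivatives. As usual, we take this to mean that $f(\cdot,u)$ is continuous and its derivative is Lipschitz on each of finitely many open intervals that cover all but finitely many points of $[0,\Theta]$. The functions we construct are infinitely differentiable on each such piece. Primes denote derivatives in the first argument, one-sided at $0$ and $\Theta$.

Write

$$
\Gamma f(x,u)=\tfrac12\sigma^2(u)f''(x,u)+uf'(x,u)+c(u)+hx .
$$

A pair $(\gamma,f)$ satisfies the *lower bound conditions* if $f$ satisfies the smoothness conditions and, for all $u,v\in\Lambda$,

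$$\Gamma f(x,u)\ge\gamma\quad\text{for almost all }x\in[0,\Theta], \tag{2.2}$$

$$f(x,u)-f(x,v)\le K(u,v)\quad\text{for all }x\in[0,\Theta], \tag{2.3}$$

$$f'(0,u)\ge-U, \tag{2.4}$$

$$f'(\Theta,u)\le M, \tag{2.5}$$

$$\rho(x,u):=f'(x+,u)-f'(x-,u)\ge0\quad\text{for all }x\in(0,\Theta). \tag{2.6}$$

We call a point $x$ with $\rho(x,u)\neq0$ a *kink* of $f(\cdot,u)$.

The next result is due to Ormeci Matoglu and Vande Vate (2011). We include its proof, because the same identity also gives our upper bounds.

**Proposition 2.1.** *If $(\gamma,f)$ satisfies the lower bound conditions, then $\gamma\le\mathrm{AC}(\Phi)$ for every $\Phi\in\mathcal P$.*

*Proof.* We recall the Itô–Tanaka formula (Revuz and Yor, 1999, Chapter VI, §1). For a continuous semimartingale $X$ and a difference $g$ of convex functions on $\mathbb R$,

$$
g(X(T))=g(X(0))+\int_0^T g'_-(X)\,dX+\frac12\int_{\mathbb R}L^a(T)\,g''(da).
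$$

Here $g'_-$ is the left derivative. The local time $L^a$ is continuous and nondecreasing, and it grows only when $X=a$. For bounded Borel $\psi$ it satisfies $\int\psi(a)L^a(T)\,da=\int_0^T\psi(X)\,d\langle X\rangle$. In our setting $d\langle X\rangle=\sigma^2(\mu)\,dt$, so $X$ spends no time in any Lebesgue null set.

Let $\gamma$ be any number and let $f$ be any function satisfying the smoothness conditions. Extend each $f(\cdot,u)$ linearly beyond $[0,\Theta]$ without creating kinks. Apply the formula between consecutive changeovers, add the jumps of $f(X,\mu)$ at the changeovers, and substitute in the definition of $J$. This gives

$$
\begin{aligned}
J(T)-\gamma T=Z(T)&+\int_0^T\big(\Gamma f(X,\mu)-\gamma\big)\,dt\\
&+\sum_{i=1}^{N(T)}\big[K(u_{i-1},u_i)+f(X(T_i),u_i)-f(X(T_i),u_{i-1})\big]\\
&+\int_0^T\big(U+f'(0,\mu)\big)\,dA+\int_0^T\big(M-f'(\Theta,\mu)\big)\,dR\\
&+\frac12\sum_a\int_0^T\rho(a,\mu)\,dL^a ,
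\end{aligned}\tag{2.7}
$$

where $a$ runs over the finitely many kinks and

$$
Z(T)=f(X(0),u_0)-f(X(T),\mu(T))+\int_0^T\sigma(\mu)f'(X,\mu)\,dB .
$$

Since $f'$ is bounded, the stochastic integral has mean zero. Hence $|\mathbb E[Z(T)]|\le2\max|f|$.

Under (2.2)–(2.6), the five terms following $Z(T)$ in (2.7) are nonnegative. Take expectations, divide by $T$ and let $T\to\infty$. □

**Observation 1.** Identity (2.7) requires only the smoothness conditions. If, under a policy $\Phi$, the five terms following $Z(T)$ are nonpositive for every $T$, the same argument gives $\mathrm{AC}(\Phi)\le\gamma$.

## 3. Main results

The following are Theorem 3.1 and Corollary 3.1 of Ormeci Matoglu, Vande Vate and Wang (2015). Both concern the model of §2, with any initial level and with no triangle inequality imposed on $K$.

**Theorem 3.1.**

$$
\inf_{\Phi\in\mathcal P}\mathrm{AC}(\Phi)=\sup\{\gamma:\ (\gamma,f)\text{ satisfies the lower bound conditions for some }f\}.
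$$

**Corollary 3.1.** *The equality remains true when the infimum is restricted to non-overlapping control band policies, and even when it is restricted to $\mathcal B$.*

We prove the two statements together in §5, by showing that every number below $\inf_{\mathcal B}\mathrm{AC}$ is a limit of certified lower bounds.

## 4. Relative value functions with one kink

We first treat each drift rate separately, ignoring (2.3).

**Lemma 4.1.** *Suppose $\gamma$ is less than the average cost of every constant policy. Then there is a constant $C$ with the following property. For each $u\in\Lambda$ and $s\in(0,\Theta)$ there is a $C$-Lipschitz function $\varphi_{s,u}$ on $[0,\Theta]$ that*

- *vanishes at $0$ and is smooth on $[0,s]$ and on $[s,\Theta]$;*
- *satisfies (2.2), (2.4) and (2.5) with equality for the rate $u$;*
- *has $\varphi_{s,u}'(s+)>\varphi_{s,u}'(s-)$.*

*Proof.* Let $y_u$ and $z_u$ be the solutions on $[0,\Theta]$ of the linear equation

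$$
\tfrac12\sigma^2(u)\,y'(x)+u\,y(x)+c(u)+hx=\gamma
$$

with $y_u(0)=-U$ and $z_u(\Theta)=M$.

Suppose $y_u(\Theta)\ge M$. Apply (2.7) to the constant policy with rate $u$, taking for $f$ an antiderivative of $y_u$. The $dR$ term is nonpositive and the other four terms vanish. By Observation 1 this policy costs at most $\gamma$, contrary to the hypothesis.

Thus $y_u(\Theta)<z_u(\Theta)$. Since $z_u-y_u$ is a constant multiple of $e^{-2ux/\sigma^2(u)}$, we have $y_u<z_u$ everywhere. Now set

$$
\varphi_{s,u}(x)=\int_0^x\big(y_u(a)1_{\{a<s\}}+z_u(a)1_{\{a\ge s\}}\big)\,da,
$$

and let $C$ bound all the functions $|y_u|$ and $|z_u|$ on $[0,\Theta]$. □

Given nonempty finite sets $\mathcal S_u\subset(0,\Theta)$, one for each rate, define a *mixture* to be a function

$$
f(x,u)=b_u+\sum_{s\in\mathcal S_u}p_u(s)\,\varphi_{s,u}(x), \tag{4.1}
$$

where $b_u\in\mathbb R$ and $p_u$ belongs to the simplex $\Delta_u$ of probability vectors on $\mathcal S_u$.

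**Observation 2.** Every mixture satisfies the smoothness conditions and (2.6), and satisfies (2.2), (2.4) and (2.5) with equality. The kinks of $f(\cdot,u)$ form the set

$$D_u=\{s\in\mathcal S_u:p_u(s)>0\}.$$

Each $f(\cdot,u)$ is $C$-Lipschitz and stays within $C\Theta$ of $b_u$. The constant $C$ does not depend on the sets $\mathcal S_u$.

## 5. An alternative and the proof of strong duality

In the next two lemmas we assume that $|\Lambda|\ge2$, that $\gamma$ is as in Lemma 4.1, and that the sets $\mathcal S_u$ are fixed. For a mixture $f$, define the gain from the best changeover out of rate $u$ at the point $s$ by

$$
G(s,u)=\max_{v\ne u}\big\{f(s,u)-f(s,v)-K(u,v)\big\}. \tag{5.1}
$$

**Lemma 5.1.** *There is a mixture for which at least one of the following holds:*

*(i) $G(s,u)\ge0$ for all $u\in\Lambda$ and all $s\in D_u$;*

*(ii) $G(s,u)\le0$ for all $u\in\Lambda$ and all $s\in\mathcal S_u$.*

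*Proof.* Put $H=2C\Theta+\max_{u,v}K(u,v)$, and let the parameters $(p_u,b_u)_{u\in\Lambda}$ in (4.1) range over

$$Q=\prod_{u\in\Lambda}\big(\Delta_u\times[0,H]\big).$$

The vector $G_u=(G(s,u))_{s\in\mathcal S_u}$ and its largest entry $\eta_u$ are continuous functions on $Q$. Writing $\pi_E$ for the nearest-point projection onto a closed convex set $E$, define a continuous map of $Q$ into itself by

$$
p_u\mapsto\pi_{\Delta_u}(p_u+G_u),\qquad b_u\mapsto\pi_{[0,H]}(b_u-\eta_u).
$$

Brouwer's theorem says that a continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point. Consider the mixture given by such a point.

The equation $p_u=\pi_{\Delta_u}(p_u+G_u)$ means that $G_u\cdot(p-p_u)\le0$ for every $p\in\Delta_u$. Hence $G_u\cdot p_u=\eta_u$, and so

$$
G(s,u)=\eta_u\quad\text{for all }s\in D_u. \tag{5.2}
$$

Suppose that $\eta_u<0<\eta_v$ for two rates $u$ and $v$. The fixed point equations for $b_u$ and $b_v$ then force $b_u=H$ and $b_v=0$. By Observation 2, for any $s\in\mathcal S_u$,

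$$
\eta_u\ge f(s,u)-f(s,v)-K(u,v)\ge H-2C\Theta-K(u,v)\ge0,
$$

a contradiction. So either every $\eta_u$ is nonnegative, and (5.2) gives (i), or every $\eta_u$ is nonpositive, which is (ii). □

**Lemma 5.2.** *If the sets $\mathcal S_u$ are pairwise disjoint and some mixture satisfies (i), then $\mathrm{AC}(\Phi)\le\gamma$ for some $\Phi\in\mathcal B$.*

*Proof.* Start with a rate $u_0$ for which $X(0)\notin D_{u_0}$. Whenever the rate is $u$, keep it until $X$ reaches a point $s\in D_u$. Then change to a rate $v=v(s,u)\neq u$, chosen in advance, that attains the maximum in (5.1). By disjointness $s\notin D_v$. So the changeover times increase strictly, and at all times

$$
X(t)\notin D_{\mu(t)}. \tag{5.3}
$$

We check that the changeover times tend to infinity. Let $\ell>0$ be the least distance between distinct points of $\bigcup_uD_u$. Between two successive changeovers, $X$ crosses a closed subinterval of $(0,\Theta)$ of length $\ell$. During the crossing, say from time $t$ to time $t'$, the rate $u$ and the processes $A$ and $R$ are constant. Therefore

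$$\ell\le|u|(t'-t)+\sigma(u)|B(t')-B(t)|.$$

Since $B$ is uniformly continuous on bounded time intervals, only finitely many of these crossings fit in any such interval.

The bands for rate $u$ are the components of $(-1,\Theta+1)\setminus D_u$, so the policy belongs to $\mathcal B$.

Now apply (2.7) to the mixture. The $dt$, $dA$ and $dR$ terms vanish by Observation 2. The local time term vanishes by (5.3), because $L^a$ grows only when $X=a$. A changeover out of rate $u$ at $s$ contributes $-G(s,u)$, which is nonpositive by (i). Observation 1 gives $\mathrm{AC}(\Phi)\le\gamma$. □

*Proof of Theorem 3.1 and Corollary 3.1.* Let $d$ be the supremum in the theorem and let $\beta=\inf_{\mathcal B}\mathrm{AC}$. By Proposition 2.1,

$$d\le\inf_{\mathcal P}\mathrm{AC}\le\beta.$$

It therefore suffices to prove that $d\ge\gamma$ for each $\gamma<\beta$.

Fix such a $\gamma$. The constant policies lie in $\mathcal B$, so Lemma 4.1 applies. If $\Lambda=\{u\}$, then $(\gamma,\varphi_{s,u})$ satisfies the lower bound conditions for any $s\in(0,\Theta)$, and we are done.

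Otherwise, fix $\theta\in(0,1)$ and choose $\delta>0$ so small that

$$
\theta\big(K(u,v)+2C\delta\big)\le K(u,v)\quad\text{for all }u\ne v.
$$

This is possible because these costs are positive. Choose pairwise disjoint finite sets $\mathcal S_u\subset(0,\Theta)$, each of which comes within $\delta$ of every point of $[0,\Theta]$. Let $f$ be the mixture provided by Lemma 5.1.

Since $\gamma<\beta$, Lemma 5.2 excludes (i), and so (ii) holds. Thus, for $u\ne v$, the $2C$-Lipschitz function $f(\cdot,u)-f(\cdot,v)$ is at most $K(u,v)$ on $\mathcal S_u$. It follows that

$$
\theta\big(f(x,u)-f(x,v)\big)\le\theta\big(K(u,v)+2C\delta\big)\le K(u,v)\quad\text{for all }x\in[0,\Theta]. \tag{5.4}
$$

Finally, define

$$
q(x,u)=-Ux+\frac{U+M}{2\Theta}\,x^2,\qquad \gamma_0=\min_{x\in[0,\Theta],\,u\in\Lambda}\Gamma q(x,u),\qquad \tilde f=\theta f+(1-\theta)q .
$$

The function $q$ is smooth, with slope $-U$ at $0$ and slope $M$ at $\Theta$. By Observation 2, $\tilde f$ therefore satisfies the smoothness conditions and (2.4)–(2.6). Because $q$ does not depend on $u$, (5.4) shows that $\tilde f$ satisfies (2.3). Away from the kinks,

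$$
\Gamma\tilde f=\theta\,\Gamma f+(1-\theta)\,\Gamma q\ge\theta\gamma+(1-\theta)\gamma_0 .
$$

Hence the pair $\big(\theta\gamma+(1-\theta)\gamma_0,\ \tilde f\big)$ satisfies the lower bound conditions, and $d\ge\theta\gamma+(1-\theta)\gamma_0$. Letting $\theta\uparrow1$ gives $d\ge\gamma$. □
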